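# AN INEXACT PROJECTION METHOD ESCAPES TO INFINITY ON UNSOLVABLE PARAMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the inexact projection method of Santos and Scheimberg without assuming that the variational inequality has a solution. The operator is point-to-set, convex valued, closed and bounded on bounded sets, and the search directions are bounded whenever the iterates are. If the operator is paramonotone on a Hilbert space, or pseudomonotone on $\mathbb{R}^n$, then one bounded subsequence of iterates forces a solution to exist. Thus, on an unsolvable problem, the norm of the iterates tends to infinity.

The infinite-dimensional case rests on an invariance principle for nonexpansive semigroups in Hilbert space that needs neither a fixed point nor a bounded orbit. The principle also gives Edelstein's fixed point theorem on closed convex subsets of a Hilbert space with "bounded subsequence" in place of "convergent subsequence", and a Denjoy–Wolff theorem for strictly nonexpansive maps of the Hilbert ball.

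**KEYWORDS.** variational inequalities, projection methods, unsolvable problems, paramonotone operator, nonexpansive maps.

## 1 Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $T\colon C\to\mathcal P(H)$ a point-to-set operator. The problem studied here is

$$VIP(T,C)\begin{cases}\text{Find } x^*\in C \text{ and } u^*\in T(x^*) \text{ with}\\ \langle u^*,x-x^*\rangle\ge 0\quad\forall\, x\in C.\end{cases}\tag{1}$$

Santos and Scheimberg (n.d.) solve (1) in $\mathbb{R}^n$ with one evaluation of $T$ and one inexact projection per iteration. Their two main hypotheses are that a solution exists and that $T$ is pseudomonotone$_*$. Bello Cruz and Iusem (2010) treat related methods for paramonotone operators. Solvability remains a standard hypothesis, see for instance Díaz Millán (2026), although it is often not known in advance when $C$ is unbounded.

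For convex minimization, Alber et al (1998) show that the iterates are unbounded when there is no minimizer. An unbounded sequence, however, may return to a fixed ball infinitely often. Edelstein (1964) constructed an affine isometry of $\ell_2$ whose orbits do so, and the same behavior occurs for monotone variational inequalities (Remark 2).

For nonexpansive maps without fixed points, such returns are known to be impossible in finite dimension (Całka, 1984), when the displacement is bounded away from zero (Pazy, 1971), and for averaged or strongly nonexpansive maps (Bruck and Reich, 1977; Baillon et al, 1978). These results use compactness or a uniform inequality. Strict monotonicity and paramonotonicity provide neither.

We prove that the iterates tend to infinity in norm exactly when (1) has no solution. This holds under the standing assumptions of Section 2 and condition B1 of Section 3, in each of two cases:

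- $H=\mathbb{R}^n$ and $T$ is pseudomonotone (Theorem 1);
- $H$ is arbitrary and $T$ is monotone and pseudomonotone$_*$, for example paramonotone (Theorem 3).

In the second case, a run with a bounded subsequence converges weakly to a solution. The demipositivity condition of Bruck (1975) is not needed.

The main tool is Theorem 2: a nonexpansive semigroup on a closed convex subset of a Hilbert space maps the weak cluster set of any orbit isometrically onto itself, even if the orbit is unbounded. For cluster points in norm, results of this type go back to Edelstein (1964) and Dafermos and Slemrod (1973). The linear case follows from Foguel (1963). For nonlinear maps, Bruck (1978) gave sufficient conditions for the invariance of the weak cluster set.

Section 2 collects the facts that we use. Section 3 recalls the algorithm and proves the three theorems. Section 4 contains applications to fixed point theory.

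## 2 Preliminaries

Throughout, $T$ has nonempty convex values and is bounded on bounded subsets of $C$. Its graph is closed in the following sense: if $u^k\in T(x^k)$, $x^k\to x$ in norm and $u^k\rightharpoonup u$ weakly, then $u\in T(x)$.

The solution set of (1) is written $S(T,C)$. It is the set of zeros of $A=T+N_C$, where $N_C$ is the normal cone operator of $C$.

**Definition 1** *The operator $T$ is:*

- *monotone if $\langle u-v,x-y\rangle\ge0$ for all $u\in T(x)$, $v\in T(y)$;*
- *paramonotone if it is monotone, and equality above implies $v\in T(x)$ and $u\in T(y)$;*
- *pseudomonotone if, for all $u\in T(x)$, $v\in T(y)$,*

$$\langle u,y-x\rangle\ge0\ \Rightarrow\ \langle v,y-x\rangle\ge0;\tag{2}$$

- *pseudomonotone$_*$ if, in addition to (2),*

$$\langle u,y-x\rangle=\langle v,y-x\rangle=0\ \Rightarrow\ v\in T(x),\ u\in T(y).\tag{3}$$

**Remark 1** *We use (3) in the form adopted by Santos and Scheimberg; see Hadjisavvas and Schaible (2009) for this class. Paramonotone operators are monotone and pseudomonotone$_*$. They include strictly monotone operators and subdifferentials of convex functions.*

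**Example 1** *The following is a continuous-time version of Edelstein's isometry. Let $C=H$ be complex $\ell_2$, regarded as a real space, and set*

$$T(x)_j=-i\theta_j(x_j-1),\qquad \theta_j=2\pi/j!.$$

*This operator is continuous, affine and monotone, and it has no zero in $\ell_2$. The solution of $\dot z=-T(z)$, $z(0)=0$, is $z_j(t)=1-e^{i\theta_jt}$. It satisfies $\|z(m!)\|^2\le\sum_{j>m}(2\pi\, m!/j!)^2\to0$.*

**Proposition 1** *If $T$ is monotone, then $A$ is maximal monotone with domain $C$. If $T$ also satisfies (3), so does $A$.*

Proof:
The first assertion is classical, and we recall the argument. Let $(x,w)$ be monotonically related to the graph of $A$. Let $y$ be the projection of $x$ onto $C$ and $v\in T(y)$. Then $v+\lambda(x-y)\in A(y)$ for all $\lambda\ge0$. Letting $\lambda\to+\infty$ in the monotonicity inequality gives $x=y\in C$.

Now take any $y\in C$ and $v_s\in T(x+s(y-x))$, $0<s<1$. Then $\langle v_s-w,y-x\rangle\ge0$. A weak cluster point of $v_s$ as $s\downarrow0$ is an element $v\in T(x)$ with $\langle v-w,y-x\rangle\ge0$. Since $T(x)$ is convex and weakly compact, the minimax theorem gives one such $v$ for all $y\in C$. Hence $w\in A(x)$.

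For the second assertion, let $u\in T(x)$, $v\in T(y)$, $\nu\in N_C(x)$ and $\mu\in N_C(y)$ satisfy

$$\langle u+\nu,y-x\rangle=\langle v+\mu,y-x\rangle=0.$$

Since $\langle \nu,y-x\rangle\le0\le\langle \mu,y-x\rangle$, we get $\langle u,y-x\rangle\ge0\ge\langle v,y-x\rangle$. By monotonicity all four products vanish. Thus $v\in T(x)$ and $u\in T(y)$ by (3), while $\mu\in N_C(x)$ and $\nu\in N_C(y)$ by the definition of the normal cone. □

We also need the following standard facts, see Brézis (1973) and Peypouquet and Sorin (2010). Here $A^0x$ is the unique element of least norm in $A(x)$.

**Lemma 1** *Let $T$ be monotone. There is a semigroup $\{F_t\}_{t\ge0}$ of nonexpansive self-maps of $C$ with the following properties.*

*(i.) Each orbit $z(t)=F_tx$ is Lipschitz with constant $\|A^0x\|$. It is differentiable almost everywhere, and its right derivative is $-A^0z(t)$ at every $t\ge0$.*

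*(ii.) The set of common fixed points is $S(T,C)$. This set is closed, and it is nonempty if and only if some orbit is bounded.*

Finally, we recall Opial's lemma. If a bounded sequence or curve has all its weak cluster points in a set $Z$, and its distance to each point of $Z$ converges, then it converges weakly to a point of $Z$.

## 3 The projection method without solvability

The parameters satisfy $\rho_k>\underline\rho>0$, $\beta_k>0$, $\xi_k\ge0$, $\epsilon_k\ge0$ and

$$\sum\frac{\beta_k}{\rho_k}=+\infty,\quad\sum\beta_k^2<+\infty,\quad\sum\xi_k<+\infty,\quad\sum\frac{\beta_k\epsilon_k}{\rho_k}<+\infty.\tag{4}$$

### 3.1 Algorithm PMVI

This is the method of Santos and Scheimberg, stated in $H$.

**step 0:** Take $x^0\in C$ and $k=0$.

**step 1:** Select $u^k\in T(x^k)$.

**step 2:** Select $w^k\in H$ with

$$\langle w^k+u^k,y-x^k\rangle\ge-\epsilon_k\quad\forall\, y\in C,\tag{5}$$

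and put

$$\alpha_k=\frac{\beta_k}{\max\{\rho_k,\|w^k\|\}}.\tag{6}$$

**step 3:** Select $x^{k+1}\in C$ with

$$\langle x^{k+1}-x^k-\alpha_kw^k,y-x^{k+1}\rangle\ge-\xi_k\quad\forall\, y\in C.\tag{7}$$

Increase $k$ by one and return to step 1.

### 3.2 Convergence analysis

We use the following assumptions. None of them asks for a solution.

B1. If $\{x^k\}$ is bounded, then $\{w^k\}$ is bounded.

B2. $H=\mathbb{R}^n$ and $T$ is pseudomonotone.

B3. $T$ is monotone and pseudomonotone$_*$.

Condition B1 holds for the usual choice $w^k=-u^k$. When $\{w^k\}$ is bounded, $\alpha_k$ is at least a fixed positive multiple of $\beta_k/\rho_k$. So B1 gives

$$\{x^k\}\text{ bounded}\ \Rightarrow\ \sum\alpha_k=+\infty.\tag{8}$$

The first estimate is essentially Proposition 2 of Santos and Scheimberg. We need it at every point of $C$, and not only at solutions.

**Lemma 2** *Let $\delta_k=\beta_k^2+2\alpha_k\epsilon_k+2\xi_k$. Then $\Delta=\sum\delta_k$ is finite, and*

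$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha_k\langle u^k,y-x^k\rangle+\delta_k\quad\forall\, y\in C.\tag{9}$$

*In particular, $\|x^{k+1}-x^k\|^2\le\delta_k$. If $T$ is pseudomonotone and $S(T,C)\neq\emptyset$, then $\{x^k\}$ is bounded.*

Proof:
Summability follows from (4) and (6). Put $s=x^{k+1}-x^k$. By (7),

$$\begin{aligned}\|x^{k+1}-y\|^2-\|x^k-y\|^2&=-\|s\|^2-2\langle s,y-x^{k+1}\rangle\\&\le-\|s\|^2+2\alpha_k\langle w^k,s\rangle+2\alpha_k\langle w^k,x^k-y\rangle+2\xi_k.\end{aligned}$$

The first two terms add up to at most $\alpha_k^2\|w^k\|^2\le\beta_k^2$. Applying (5) to the third gives (9). The remaining assertions follow by taking $y=x^k$ and $y\in S(T,C)$, respectively. □

In finite dimension, the iterates can set a substantial new record and then come back only a bounded number of times. The net in the proof is borrowed from the theorem of Całka (1984). Since no nonexpansive map is available here, we compare two parts of the sequence by advancing one index at a time.

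**Proposition 2** *Assume B2, and let $r\ge\sqrt\Delta$. Let $N_0<\dots<N_m$ be indices with $\|x^{N_j}\|\le r$, and put $R_j=\max_{k\le N_j}\|x^k\|$. If $R_j>R_{j-1}+5r$ for $j=1,\dots,m$, then $m<2\cdot7^n$.*

Proof:
For any indices $i,k$, (2) shows that

$$\langle u^i,x^k-x^i\rangle\le0\quad\text{or}\quad\langle u^k,x^i-x^k\rangle\le0.$$

In the first case, (9) lets us replace $i$ by $i+1$ while increasing $\|x^i-x^k\|^2$ by at most $\delta_i$. In the second case we advance $k$, at a cost of at most $\delta_k$. Repeating this defines a path of pairs $(i',k')$ starting at $(i,k)$, with total cost at most $2\Delta$. Hence

$$\|x^i-x^k\|\le r\ \Rightarrow\ \|x^{i'}-x^{k'}\|\le2r\ \text{ along the whole path.}\tag{10}$$

Build a set $J$ of indices in increasing order: admit $k$ if $\|x^k\|\le3r$ and $\|x^k-x^i\|>r$ for all $i$ admitted before. Comparing volumes of balls gives $|J|\le7^n$. At least one element of $J$ is not larger than $N_0$.

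Suppose $m\ge2\cdot7^n$. Then some interval $(N_{j-1},N_{j+1}]$ does not meet $J$. Choose

$$q'\in(N_{j-1},N_j],\quad q\in(N_j,N_{j+1}]\quad\text{with}\quad\|x^{q'}\|=R_j,\quad\|x^q\|=R_{j+1}.$$

Let $k$ be the last index below $q$ with $\|x^k\|\le3r$. There is $i\in J$ with $i\le k$ and $\|x^i-x^k\|\le r$, and necessarily $i\le N_{j-1}$.

Follow the path from $(i,k)$ until $i'=N_j$ or $k'=q$. By (10), $k'=q$ is impossible, because $R_{j+1}>R_j+2r$. So we reach $i'=N_j$ with $k'<q$. Then $\|x^{k'}\|\le3r$, which forces $k'=k$.

The second index has therefore never moved, and the path contains $(q',k)$. But $\|x^{q'}-x^k\|\ge R_j-3r>2r$, contrary to (10). □

**Theorem 1** *Assume B1 and B2. If $S(T,C)\ne\emptyset$, then $\{x^k\}$ is bounded. If $S(T,C)=\emptyset$, then $\|x^k\|\to+\infty$.*

Proof:
The first assertion is in Lemma 2. For the second, suppose that $\{x^k\}$ has a bounded subsequence. Take $r\ge\sqrt\Delta$ such that $\|x^k\|\le r$ infinitely often. If $\{x^k\}$ were unbounded, we could choose indices as in Proposition 2 with $m$ arbitrarily large. So $\{x^k\}$ is bounded, and $\sum\alpha_k=+\infty$ by (8).

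Fix $R>\sup\|x^k\|$ and let $C'=\{x\in C:\|x\|\le R\}$. By Kakutani's theorem, $VIP(T,C')$ has a solution. That is, there are $z\in C'$ and $v\in T(z)$ such that $z$ minimizes $\langle v,\cdot\rangle$ on $C'$.

Summing (9) with $y=z$ shows that $\limsup\langle u^k,z-x^k\rangle\ge0$. Thus some cluster point $(\bar x,\bar u)$ of $\{(x^k,u^k)\}$ satisfies $\bar u\in T(\bar x)$ and $\langle\bar u,z-\bar x\rangle\ge0$. By (2), $\langle v,z-\bar x\rangle\ge0$, so $\bar x$ also minimizes $\langle v,\cdot\rangle$ on $C'$.

Since $\|\bar x\|<R$, the point $\bar x$ is a local, hence global, minimizer of $\langle v,\cdot\rangle$ on $C$. The same is then true of $z$, and $z\in S(T,C)$. □

In infinite dimension there are no finite nets, and we use the following principle instead. Let $G$ be $\mathbb{Z}$ or $\mathbb{R}$, and let $G_+$ be its nonnegative part. For a semigroup $\{F_t\}_{t\in G_+}$, with $F_0$ the identity, let $\omega(x)$ be the set of weak limits of sequences $F_{t_n}x$ with $t_n\to+\infty$. This set is empty exactly when $\|F_tx\|\to+\infty$.

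**Theorem 2** *Let $\{F_t\}_{t\in G_+}$ be any semigroup of nonexpansive self-maps of a closed convex subset $C$ of a Hilbert space. Then, for all $x\in C$ and $h\in G_+$,*

*(i.) $F_h(\omega(x))=\omega(x)$;*

*(ii.) $\|F_hp-F_hq\|=\|p-q\|$ whenever $p\in\omega(x)$, and $q$ either belongs to $\omega(x)$ or is a common fixed point.*

Proof:
Write $x(t)=F_tx$. Let $x(t_n)\rightharpoonup p$ and $x(s_n)\rightharpoonup q$, with $t_n,s_n\to+\infty$.

*Step 1: a limit orbit.* Fix a free ultrafilter $\mathcal U$ on $\mathbb{N}$. Let $\hat H$ be the ultrapower of $H$. This is the Hilbert space of bounded sequences, with inner product $\lim_{\mathcal U}\langle a_n,b_n\rangle$, modulo sequences of norm zero. Identify $H$ with the constant sequences. The orthogonal projection $P\colon\hat H\to H$ sends a sequence to its weak limit along $\mathcal U$.

For $\tau\in G$, the point $x(t_n+\tau)$ is defined for large $n$ and lies within $\|x(|\tau|)-x\|$ of $x(t_n)$. These points therefore define an element $X(\tau)\in\hat H$. Put

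$$p(\tau)=PX(\tau),\qquad a(\tau)=\|X(\tau)-p(\tau)\|.$$

Then $p(0)=p$, and

$$\|y-X(\tau)\|^2=\|y-p(\tau)\|^2+a(\tau)^2\quad\forall\, y\in H.\tag{11}$$

Define $q(\tau)$ and $b(\tau)$ in the same way from $\{s_n\}$. Nonexpansiveness gives

$$\|F_hy-X(\tau+h)\|\le\|y-X(\tau)\|\quad\forall\, y\in C,\ h\in G_+.\tag{12}$$

Since $\|x(t+h)-x(t)\|$ is nonincreasing in $t$, we also have

$$\|X(\tau+h)-X(\tau)\|=\inf_{t\in G_+}\|x(t+h)-x(t)\|.\tag{13}$$

The right-hand side does not depend on $\tau$. So, for each $t\in G$, the shift $X(\tau)\mapsto X(\tau+t)$ is well defined and preserves distances. It extends to a surjective affine isometry $V_t$ of the closed affine hull $E$ of $\{X(\tau):\tau\in G\}$.

*Step 2: a monotone family of affine functions.* For $t\in G_+$ and $e\in E$, set

$$g_t(e)=\|x(t)-V_te\|^2-\|x-e\|^2.$$

Let $Q$ be the projection of $\hat H$ onto $E$, and let $\phi_t=V_t^{-1}Qx(t)$. Then

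$$\|x(t)-V_te\|^2=\|x(t)-Qx(t)\|^2+\|\phi_t-e\|^2.$$

Hence $g_t$ is affine on $E$, with Lipschitz constant $2\|\phi_t-\phi_0\|$. These constants are bounded, because (12) gives

$$\|\phi_t-X(0)\|\le\|x(t)-X(t)\|\le\|x-X(0)\|.$$

Again by (12), $g_t(X(\tau))$ is nonincreasing in $t$. It is bounded below by $-\|x-X(\tau)\|^2$, so it converges. The functions $g_t$ are affine and uniformly Lipschitz, and therefore they converge at every point of $E$ to a continuous affine function $g$.

*Step 3: uniform convergence.* By (13),

$$\|X(-s_n)-X(-s_m)\|\le\|x(s_n)-x(s_m)\|.$$

Thus $\{X(-s_n)\}$ is bounded, even though the whole limit orbit may not be. Its weak closure $K\subset E$ is weakly compact.

The functions $g_t$ and $g$ are weakly continuous, and so the inequalities $g_{t+h}\le g_t$ extend from $\{X(-s_n)\}$ to $K$. By Dini's theorem, $g_t\to g$ uniformly on $K$. Consequently, for each $h\in G_+$,

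$$\|x(s_n)-X(0)\|^2-\|x(s_n+h)-X(h)\|^2=(g_{s_n}-g_{s_n+h})(X(-s_n))\to0.$$

Take the limit along $\mathcal U$, using (11) and its analogue for $\{s_n\}$. We obtain

$$\|p(h)-q(h)\|^2+a(h)^2+b(h)^2=\|p-q\|^2+a(0)^2+b(0)^2.\tag{14}$$

*Step 4: conclusion.* Applied with $s_n=t_n$, (14) gives $a(h)=a(0)$. In the same way $b(h)=b(0)$, and then (14) gives $\|p(h)-q(h)\|=\|p-q\|$.

Since $p\in C$, we may take $y=p$ and $\tau=0$ in (12). By (11),

$$\|F_hp-p(h)\|^2+a(h)^2\le a(0)^2.$$

Hence $F_hp=p(h)$, and likewise $F_hq=q(h)$. This proves (ii) for $q\in\omega(x)$.

If instead $q$ is a common fixed point, then $\|x(t)-q\|$ converges, so $\|X(h)-q\|=\|X(0)-q\|$. Now (ii) follows from (11) and $a(h)=a(0)$.

The sequence $\{x(t_n+h)\}$ lies in a ball of a separable closed subspace, where the weak topology is metrizable. So $p(h)$ is the weak limit of a subsequence, and $F_hp\in\omega(x)$.

Finally, some subsequence of the bounded sequence $\{x(t_n-h)\}$ converges weakly to a point $p'\in\omega(x)$. The argument above, applied to that subsequence, gives $F_hp'=p$. This proves (i). □

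We return to the semigroup of Lemma 1.

**Proposition 3** *Assume B3 and let $x\in C$. Either $\|F_tx\|\to+\infty$, or $S(T,C)\neq\emptyset$ and $F_tx$ converges weakly to a point of $S(T,C)$.*

Proof:
Suppose that the first alternative fails. Take $p\in\omega(x)$ and put $z(t)=F_tp$. By Theorem 2,

$$d(h)=\|z(t+h)-z(t)\|$$

does not depend on $t\ge0$. Since $\|z(t)-F_tx\|\le\|p-x\|$, we have

$$\liminf_{h\to+\infty}d(h)<+\infty.\tag{15}$$

We claim that $d$ is bounded. Suppose it is not. As $d$ is continuous and $d(0)=0$, (15) shows that $d$ has a local maximum at some $h>0$ with $d(h)>0$.

Let $t>0$ be such that $z$ is differentiable at $t$ and at $t+h$. The function $s\mapsto\|z(s)-z(t)\|^2$ has a local maximum at $t+h$, and $s\mapsto\|z(t+h)-z(s)\|^2$ has one at $t$. Differentiating,

$$\langle A^0z(t),z(t+h)-z(t)\rangle=\langle A^0z(t+h),z(t+h)-z(t)\rangle=0.$$

By Proposition 1, $A^0z(t)\in A(z(t+h))$ and $A^0z(t+h)\in A(z(t))$. Uniqueness of the element of least norm gives $A^0z(t)=A^0z(t+h)$.

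This holds for almost every $t$, so $z(t+h)-z(t)$ is a constant vector, of norm $d(h)>0$. Then $\|z(t)\|\to+\infty$, contrary to (15). The claim is proved.

By Lemma 1(ii), there is $x^*\in S(T,C)$. By Theorem 2(ii), $\|z(t)-x^*\|$ is constant. The right derivative of its square at $t=0$ gives $\langle A^0p,x^*-p\rangle=0$. Since $0\in A(x^*)$, Proposition 1 yields $0\in A(p)$.

Thus $\omega(x)\subset S(T,C)$. The distance from $F_tx$ to each solution is nonincreasing, and Opial's lemma applies. □

To pass from the semigroup to the algorithm we use a comparison of a familiar kind, see Peypouquet and Sorin (2010). The estimate does not require the iterates to be bounded. Put $t_k=\sum_{j<k}\alpha_j$.

**Lemma 3** *Let $T$ be monotone. For $k\ge N$,*

$$\|x^k-F_{t_k-t_N}x^N\|^2\le e_N^2,\qquad\text{where}\quad e_N^2=\sum_{j\ge N}\big(\delta_j+\|u^N\|\,\alpha_j\sqrt{\delta_j}\big)<+\infty.\tag{16}$$

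Proof:
The series converges by the Cauchy–Schwarz inequality, since $\alpha_j\le\beta_j/\underline\rho$. Let $z(t)=F_{t-t_N}x^N$, which is Lipschitz with constant $\|u^N\|$. The function

$$\ell(y)=\|x^{k+1}-y\|^2-\|x^k-y\|^2$$

is affine, with Lipschitz constant at most $2\sqrt{\delta_k}$. By (9) and the monotonicity of $A$, for almost every $t$,

$$\ell(z(t))\le-\alpha_k\frac{d}{dt}\|z(t)-x^k\|^2+\delta_k.$$

Average this over $[t_k,t_{k+1}]$. The mean of $z$ on that interval is within $\|u^N\|\alpha_k/2$ of $z(t_{k+1})$. Therefore

$$\ell(z(t_{k+1}))\le\|z(t_k)-x^k\|^2-\|z(t_{k+1})-x^k\|^2+\delta_k+\|u^N\|\alpha_k\sqrt{\delta_k},$$

that is,

$$\|x^{k+1}-z(t_{k+1})\|^2\le\|x^k-z(t_k)\|^2+\delta_k+\|u^N\|\alpha_k\sqrt{\delta_k}.$$

Summing from $N$ gives (16). □

**Theorem 3** *Let $H$ be any real Hilbert space, and assume B1 and B3. Then exactly one of the following holds:*

*(i.) $S(T,C)=\emptyset$ and $\|x^k\|\to+\infty$;*

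*(ii.) $S(T,C)\neq\emptyset$ and $\{x^k\}$ converges weakly to a point of $S(T,C)$.*

Proof:
First, $t_k\to+\infty$. Otherwise (16) with $N=0$ would make $\{x^k\}$ bounded, contradicting (8).

If $\|x^k\|\to+\infty$, then $S(T,C)=\emptyset$ by Lemma 2, and (i) holds.

Otherwise $\{x^k\}$ has a bounded subsequence. By (16), so has $\{F_{t_k}x^0\}$. Proposition 3 gives $S(T,C)\neq\emptyset$. Hence $\{x^k\}$ and $\{u^k\}$ are bounded, and $e_N\to0$.

Every orbit of the semigroup is now bounded. By Proposition 3, for each $N$ the orbit $F_tx^N$ converges weakly to some $z^N\in S(T,C)$. By (16), all weak cluster points of $\{x^k\}$ lie within $e_N$ of $z^N$. Letting $N\to+\infty$, we see that there is only one such point, and that it belongs to the closed set $S(T,C)$. □

**Remark 2** *Condition (3) cannot be removed from Theorem 3, and Theorem 1 fails in infinite dimension. Run the algorithm from $x^0=0$ on Example 1, with any parameters satisfying (4) and any directions satisfying B1. As above, $t_k\to+\infty$, and also $t_{k+1}-t_k\to0$. By Lemma 3, the iterates stay at bounded distance from $z(t_k)$. The Lipschitz curve $z$ is unbounded by Lemma 1(ii), while $z(m!)\to0$. Hence $\liminf\|x^k\|<+\infty=\limsup\|x^k\|$.*

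## 4 Applications to fixed points

A map is strictly nonexpansive if it strictly decreases the distance between any two distinct points. Edelstein (1962) proved that such a map has a fixed point as soon as one orbit has a convergent subsequence. In a Hilbert space, a bounded subsequence is enough.

**Corollary 1** *Let $F$ be a nonexpansive self-map of a nonempty closed convex subset of a Hilbert space. Suppose that*

$$\|F^2x-Fx\|<\|Fx-x\|\quad\text{whenever } Fx\neq x,\tag{17}$$

*as is the case when $F$ is strictly nonexpansive. If $F$ has no fixed point, then $\|F^nx\|\to+\infty$ for every $x$. Otherwise every orbit converges weakly to a fixed point.*

Proof:
If $p\in\omega(x)$, Theorem 2 gives $Fp\in\omega(x)$ and $\|F^2p-Fp\|=\|Fp-p\|$. So $Fp=p$ by (17). If there is no fixed point, $\omega(x)$ is therefore empty. If there is one, all orbits are bounded and Opial's lemma applies. □

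For example, let $M$ and $B$ be maximal monotone, with $M$ single valued and strictly monotone. The reflected resolvent $R_M\colon x+Mx\mapsto x-Mx$ is strictly nonexpansive, and so is the Peaceman–Rachford map $R_BR_M$. This map has a fixed point exactly when $M+B$ has a zero (Bauschke and Combettes, 2017). Its unrelaxed iterates thus tend to infinity exactly when there is no zero.

Now let $\mathbb B$ be the open unit ball of a complex Hilbert space. Its hyperbolic distance $\varrho$ is given by

$$\cosh^2\varrho(x,y)=\frac{|1-\langle x,y\rangle|^2}{(1-\|x\|^2)(1-\|y\|^2)}.$$

In finite dimension, the iterates of a strictly nonexpansive map without fixed points converge to a boundary point; see Beardon (1990) for this form of the Denjoy–Wolff theorem. In infinite dimension, Stachura (1985) found an automorphism without fixed points whose iterates do not converge. Strictness restores the conclusion, with no compactness assumption.

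We use the following version of Wolff's lemma (Goebel and Reich, 1984). If $F\colon\mathbb B\to\mathbb B$ is $\varrho$-nonexpansive and has no fixed point, there is a unit vector $e$ such that

$$\frac{|1-\langle Fx,e\rangle|^2}{1-\|Fx\|^2}\le\frac{|1-\langle x,e\rangle|^2}{1-\|x\|^2}\quad\forall\, x\in\mathbb B.\tag{18}$$

**Corollary 2** *Let $F\colon\mathbb B\to\mathbb B$ be strictly nonexpansive for $\varrho$ and have no fixed point. Then all orbits of $F$ converge in norm to the same boundary point.*

Proof:
Let $\Phi(x)=(x^{\otimes j}/\sqrt j)_{j\ge1}$, an element of the Hilbert direct sum of the tensor powers. The power series of the logarithm gives

$$\|\Phi(x)-\Phi(y)\|^2=2\log\cosh\varrho(x,y).$$

So the map $\Phi(x)\mapsto\Phi(Fx)$ is nonexpansive. By Kirszbraun's theorem it extends to a nonexpansive self-map $\tilde F$ of the whole direct sum, regarded as a real space.

Suppose that $\|F^{n_l}x\|\le c<1$ along a subsequence. We may assume that $F^{n_l}x\rightharpoonup p\in\mathbb B$. The sequence $\Phi(F^{n_l}x)$ is bounded, and testing against elementary tensors shows that it converges weakly to $\Phi(p)$.

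Theorem 2, applied to $\tilde F$, now gives $\varrho(F^2p,Fp)=\varrho(Fp,p)$. Hence $Fp=p$, a contradiction.

Therefore $\|F^nx\|\to1$. By (18), $\langle F^nx,e\rangle\to1$, and so $F^nx\to e$ in norm. □

## 5 Final remarks

Under the standing assumptions and B1, the inexact projection method tends to infinity exactly when the problem has no solution. We proved this for pseudomonotone operators on $\mathbb{R}^n$, and for monotone pseudomonotone$_*$ operators on any Hilbert space. In infinite dimension, monotonicity alone is not sufficient.

We have not settled the case of nonmonotone pseudomonotone$_*$ operators in infinite dimension, where no nonexpansive semigroup is available. The results also give no rate or direction of escape for the algorithm.

## References

Alber, Ya. I., Iusem, A. N. and Solodov, M. V. (1998) On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming*, 81, 23-35.

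Baillon, J. B., Bruck, R. E. and Reich, S. (1978) On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston Journal of Mathematics*, 4, 1-9.

Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

Beardon, A. F. (1990) Iteration of contractions and analytic maps, *Journal of the London Mathematical Society*, 41, 141-150.

Bello Cruz, J. Y. and Iusem, A. N. (2010) Convergence of direct methods for paramonotone variational inequalities, *Computational Optimization and Applications*, 46, 247-263.

Brézis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

Bruck, R. E. (1975) Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *Journal of Functional Analysis*, 18, 15-26.

Bruck, R. E. (1978) On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, *Israel Journal of Mathematics*, 29, 1-16.

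Bruck, R. E. and Reich, S. (1977) Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston Journal of Mathematics*, 3, 459-470.

Całka, A. (1984) On conditions under which isometries have bounded orbits, *Colloquium Mathematicum*, 48, 219-227.

Dafermos, C. M. and Slemrod, M. (1973) Asymptotic behavior of nonlinear contraction semigroups, *Journal of Functional Analysis*, 13, 97-106.

Díaz Millán, R. (2026) A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

Edelstein, M. (1962) On fixed and periodic points under contractive mappings, *Journal of the London Mathematical Society*, 37, 74-79.

Edelstein, M. (1964) On non-expansive mappings of Banach spaces, *Proceedings of the Cambridge Philosophical Society*, 60, 439-447.

Foguel, S. R. (1963) Powers of a contraction in Hilbert space, *Pacific Journal of Mathematics*, 13, 551-562.

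Goebel, K. and Reich, S., *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

Hadjisavvas, N. and Schaible, S. (2009) Pseudomonotone$_*$ maps and the cutting plane property, *Journal of Global Optimization*, 43, 565-575.

Pazy, A. (1971) Asymptotic behavior of contractions in Hilbert space, *Israel Journal of Mathematics*, 9, 235-240.

Peypouquet, J. and Sorin, S. (2010) Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *Journal of Convex Analysis*, 17, 1113-1163.

Santos, P. S. M. and Scheimberg, S. (n.d.) An inexact projection method for solving variational inequalities.

Stachura, A. (1985) Iterates of holomorphic self-maps of the unit ball in Hilbert space, *Proceedings of the American Mathematical Society*, 93, 88-90.
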